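\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ca}{\textsf{CA}}
\newcommand{\oca}{\textsf{OCA}}
\newcommand{\border}{\texttt{\#}}
\newcommand{\blank}{\mathord{\sqcup}}
\newcommand{\nf}{\operatorname{nf}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\Wone}{\mathsf{W}[1]}

\newenvironment{problem}[1]
  {\begin{quote}\noindent\textbf{\itshape#1}\par\medskip\itshape}
  {\end{quote}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Inductive Inference of Cellular Automata over Long Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

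\begin{document}
\maketitle

\begin{abstract}
An interval $(w,w',i)$ requires a cellular automaton to transform the word $w$
into $w'$ in exactly $i$ steps. Kutrib, McQuillan, Raucci, and Wendlandt showed
that a one-dimensional one- or two-way cellular automaton, with an unrestricted
number of states, can be inferred from a finite set of intervals in polynomial
time if the distances $i$ are written in unary. For binary distances, their
algorithm takes exponential time and exponential space.

We strengthen this theorem in three ways. 1)~One deterministic algorithm solves
the problem in time polynomial in the unary input size and, simultaneously, in
space polynomial in the binary input size. It outputs a linear rule with few
exceptions, whose description is polynomial in the binary input size even when
exponentially many states are needed. 2)~For binary distances, the existence of
a compatible automaton is $\PSPACE$-complete, already for two intervals over a
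fixed alphabet. 3)~If the words have bounded length, existence is decidable in
polynomial time even for binary distances.
\end{abstract}

\section{Introduction}

Inductive inference asks for a grammar or an automaton that explains finitely
many observations~\cite{higuera}. For models that rewrite all symbols in
parallel, its complexity depends strongly on the model and the data. For
instance, inferring a deterministic context-free L-system from consecutive words
is $\mathsf{NP}$-complete~\cite{duffy}. For cellular automata observed at
nonconsecutive times, heuristic searches over a prescribed state set are
developed in~\cite{bolt,elser}.

Our starting point is the work of Kutrib, McQuillan, Raucci, and
Wendlandt~\cite{source} on one-dimensional two-way ($\ca$) and one-way ($\oca$)
cellular automata. There the data are \emph{intervals} $(w,w',i)$, each stating
that $w'$ is reached from $w$ after exactly $i$ steps. The inferred automaton may
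use any number of states that do not occur in the data. Let $K$ be the total
length of the words $w$, let $W$ be their maximal length, and let $R$ be the
largest distance~$i$. The main result of~\cite{source}, its Theorem~4, is an
inference algorithm with running time $O((KR)^6)$. So the problem is in $\Ptime$
for unary distances, where it is also $\Ptime$-complete. For binary distances,
\cite{source} concludes that it is fixed-parameter tractable in~$R$.

That algorithm keeps all space-time diagrams in memory, since a single
identification of two states can affect any of their entries. In effect, it
computes a congruence closure on a graph with $O(KR)$ vertices, and the method of
Downey, Sethi, and Tarjan~\cite{dst} does this in time nearly linear in $KR$.
Either way, time and space are exponential in the length of a binary distance.
Congruence closure is $\Ptime$-complete in general~\cite{kozen}, so no general
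method is expected to work in space polylogarithmic in the size of the graph. The
nearest result of that kind known to us is due to Kanellakis and
Revesz~\cite{kr}, who place certain cases with a fixed number of equations in
$\mathsf{NC}$, among them a single equation on an acyclic graph. Here the number
of equations is unbounded.

We show that the diagrams need not be stored. Our main result
(Theorem~\ref{thm:main}) is a deterministic inference algorithm that runs in time
polynomial in $K$ and $R$ and, at the same time, in space polynomial in $K$ and
$\log R$. Thus polynomial time is retained for unary distances, while the
dependence of the space on $R$ drops exponentially. The output shrinks as well.
Whenever a compatible automaton exists, there is one that is linear modulo an
integer apart from at most $K$ exceptional residues, and so is described by
$O(K\log(KR))$ bits (Theorem~\ref{thm:linear}).

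For binary distances, we conclude that the existence of a compatible automaton is
in $\PSPACE$, and we prove that it is $\PSPACE$-hard for two intervals over a
fixed alphabet (Theorem~\ref{thm:pspace}). Finally, we decide existence in time
$K^{O(W)}(\log R)^{O(1)}$ (Theorem~\ref{thm:width}). Hence, for each fixed $W$,
membership in $\Ptime$ survives the passage to binary distances. With $W$ as a
parameter, this problem is $\Wone$-hard. All results hold for $\ca$ and for
$\oca$.

Several of our tools are known. The underlying procedure is a form of completion
of ground equations, as studied by Gallier et al.~\cite{gallier}. Terms are
compared by fingerprints in the manner of Karp and Rabin~\cite{karprabin} or, for
bounded width, by algorithms on compressed words~\cite{lohrey}. The hardness
proof builds on the fact that one-way arrays can evaluate quantified Boolean
formulas~\cite{chang,ibarra}. What we add is that, on terms coming from
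space-time diagrams, the completion takes a number of steps logarithmic in $R$,
its intermediate rules can be regenerated from few marked cells, and a
fingerprint can itself serve as the local rule.

\section{Preliminaries}\label{sec:prelim}

A $\ca$ has a finite state set $Q$, a boundary symbol $\border\notin Q$, and a
possibly partial local transition function
$\delta\colon(Q\cup\{\border\})\times Q\times(Q\cup\{\border\})\to Q$. Its global
function $\Delta$ maps $a_1\cdots a_n\in Q^+$ to the word whose $c$th letter is
$\delta(a_{c-1},a_c,a_{c+1})$, where $a_0=a_{n+1}=\border$. In an $\oca$, the first
argument of $\delta$ is absent. Accepting states play no role here. We write all
formulas for $\ca$; those for $\oca$ arise by deleting the first argument.
Logarithms are to base two.

A \emph{state interval set} is a nonempty finite set
$\rho=\{\,(w_j,w_j',i_j)\mid 1\le j\le m\,\}$ with $|w_j|=|w'_j|\ge1$ and
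\emph{distances} $i_j\ge1$. An automaton is \emph{compatible} with $\rho$ if
$\Delta^{i_j}(w_j)=w_j'$ for all~$j$. We call $\rho$ \emph{consistent} if some
automaton of the type under consideration is compatible with it. Put
\[
K=\max\Bigl\{2,\sum_j|w_j|\Bigr\},\quad W=\max_j|w_j|,\quad
R=\max\{2,i_1,\dots,i_m\},\quad N=K+\lceil\log R\rceil .
\]
The number $W\le K$ is the \emph{width} of $\rho$. The length of $\rho$ with binary
distances is polynomially related to~$N$. The symbols occurring in $\rho$ are
called \emph{letters}. We take them to be $\Sigma=\{1,\dots,k\}$, where $k\le2K$.

An explicit transition table can be too large to be output. For a prime $R$, the
set $\{(a,b,1),(a,a,R)\}$ with letters $a\ne b$ is consistent, but it forces the
one-cell configuration $a$ to have least period~$R$. So at least $R$ states are
needed. We therefore use the following format. A \emph{patched linear automaton}
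is given by a modulus $p>k$, coefficients $\alpha,\beta,\gamma\in Q=\{0,\dots,p-1\}$,
and a partial map $g\colon Q\to\Sigma$, whose entries are called \emph{patches}.
Reading $\border$ as the number $k+1$, we set
\[
r=(\alpha x+\beta y+\gamma z)\bmod p,\qquad
\delta(x,y,z)=\begin{cases}g(r)&\text{if $g(r)$ is defined,}\\ r&\text{otherwise.}\end{cases}
\]

Unknown states are represented by \emph{terms} over the constants
$\Sigma\cup\{\border\}$ and one ternary symbol~$f$. A term that is not a constant
is \emph{compound}. The arguments of $f$ have the \emph{directions} $-1,0,1$ (for
$\oca$, only $0,1$). A \emph{position} in a term is a sequence of directions
leading from the root to a subterm. Its \emph{depth} is its length, and its
\emph{offset} is its sum. The \emph{height} $h(u)$ is the largest depth of a
position in~$u$.

A \emph{rule} $\ell\to b$ consists of a compound term $\ell$ and a letter $b$. Its
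height is $h(\ell)$. For a set $E$ of rules, $\approx_E$ is the least congruence
on terms that relates the two sides of every rule in~$E$. A rule $\ell\to b$
\emph{follows from} $E$ if $\ell\approx_E b$. A set $S$ of rules is \emph{reduced}
if no left side is a subterm of the left side of another rule. For reduced $S$,
let $\delta_S(x,y,z)=b$ if $f(x,y,z)\to b$ is in $S$, and let
$\delta_S(x,y,z)=f(x,y,z)$ if there is no such rule. The \emph{normal form} is
defined by $\nf_S(a)=a$ for constants and
\[
\nf_S(f(x,y,z))=\delta_S(\nf_S(x),\nf_S(y),\nf_S(z)).
\]

\begin{property}\label{prop:nf}
Let $S$ be reduced.
\begin{enumerate}
\item[(a)] Every position of $\nf_S(u)$ is a position of $u$, and the subterm there
is the normal form of the corresponding subterm of $u$. In particular,
$h(\nf_S(u))\le h(u)$. The term $\nf_S(u)$ contains no left side of $S$, it equals
$u$ if $u$ contains none, and it is congruent to $u$ by rules of $S$ of height at
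most $h(u)$.
\item[(b)] We have $u\approx_S v$ if and only if $\nf_S(u)=\nf_S(v)$.
\end{enumerate}
\end{property}

\begin{proof}
Part (a) is a direct induction on $u$. Having equal normal forms is a congruence,
and by~(a) it is contained in $\approx_S$. It contains $\approx_S$ because
$\nf_S(\ell)=b$ for every rule $\ell\to b$ of the reduced set~$S$.
\end{proof}

Next we define space-time diagrams in which some entries are prescribed. A
\emph{seed} of width $n\le W$ is a partial map
$X\colon\{0,1,2,\dots\}\times\{1,\dots,n\}\to\Sigma$ whose domain is finite and
contains all of row~$0$. The cells of the domain are \emph{marked}, and $|X|$ is
their number. For reduced $S$, the \emph{diagram} $X_S$ is given by
\[
X_S(t,c)=\begin{cases}
\border&\text{if } c\in\{0,n+1\},\\
X(t,c)&\text{if $(t,c)$ is marked,}\\
\delta_S\bigl(X_S(t-1,c-1),X_S(t-1,c),X_S(t-1,c+1)\bigr)&\text{otherwise.}
\end{cases}
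\]
For $t\ge1$ and $1\le c\le n$, put
\[
\widehat X_S(t,c)=f\bigl(X_S(t-1,c-1),X_S(t-1,c),X_S(t-1,c+1)\bigr).
\]
Terms of this form with $t\le R$ are called \emph{diagram terms}. A rule
$\ell\to b$ of $S$ \emph{fires} at $(t,c)$ if this cell is unmarked and
$\widehat X_S(t,c)=\ell$.

\begin{property}\label{prop:diagram}
Let $X$ be a seed, and let $S$ and $S'$ be reduced.
\begin{enumerate}
\item[(a)] The subterm of $\widehat X_S(t,c)$ at any position of depth $d\ge1$ and
offset $o$ is $X_S(t-d,c+o)$. Hence the height of $\widehat X_S(t,c)$ is at most
$t$, its offsets satisfy $|o|\le W$, and it has at most $W$ distinct compound
subterms at each depth.
\item[(b)] If all rules of $S'$ follow from $S$, then $X_S(t,c)=\nf_S(X_{S'}(t,c))$
for all $t,c$.
\end{enumerate}
\end{property}

\begin{proof}
Part (a) follows by induction on $d$, since a compound entry $X_S(t,c)$ equals
$\widehat X_S(t,c)$. Part~(b) is clear for marked and boundary cells. For the other
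cells we have $X_{S'}(t,c)\approx_S\widehat X_{S'}(t,c)$, so these two terms have
the same normal form. By induction on $t$, the normal form of the second is
$X_S(t,c)$.
\end{proof}

\section{Interval Verification with Binary Distances}\label{sec:verify}

We first consider the case in which the automaton is known. It supplies our lower
bounds for inference.

\begin{problem}{Binary $\ca$ (resp.\ $\oca$) Interval Verification Problem.}
The input is the transition table of a $\ca$ (resp.\ $\oca$) $M$ and a state
interval set $\rho$ with binary distances. Decide whether $M$ is compatible
with~$\rho$.
\end{problem}

It is known that $\oca$ accept $\PSPACE$-complete languages~\cite{chang,ibarra}. An
interval, however, must specify the entire configuration at an exact time. So we
give a construction in which all cells but one behave periodically.

\begin{theorem}\label{thm:verify}
The Binary $\ca$ (resp.\ $\oca$) Interval Verification Problem is
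$\PSPACE$-complete, even for one interval and a fixed automaton.
\end{theorem}

\begin{proof}
A direct simulation shows membership. For hardness, we reduce from the truth of
formulas $\mathsf Q_nx_n\cdots\mathsf Q_1x_1\,\psi$ with $n\ge1$ and $\psi$ in
conjunctive normal form~\cite{stockmeyer}. We construct an $\oca$ $M$, which is
also a $\ca$ that ignores its left neighbor.

A \emph{message} is a triple $(\kappa,\omega,\nu)$ of bits. A blank state $\blank$
never changes and always offers the message $(1,0,1)$ to its left neighbor. A
working cell has a fixed type and a memory $\mu$, and initially offers nothing. If
its right neighbor offers nothing, it keeps its state. Otherwise it reads the
message, processes it as follows, and offers the result.
\begin{itemize}
\item A \emph{reset} cell sets $\kappa:=1$.
\item A \emph{counter} cell stores a bit $\mu$, initially $0$. If it has the sign
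$+$ or $-$, it first replaces $\omega$ by $\omega\vee\mu$ or by $\omega\vee\neg\mu$,
respectively. Signed or not, it then sets
$(\mu,\kappa):=(\mu\oplus\kappa,\mu\wedge\kappa)$.
\item A \emph{clause} cell sets $(\omega,\nu):=(0,\nu\wedge\omega)$.
\item An $\exists$-cell or $\forall$-cell has an initially empty memory. If
$\kappa=0$, it passes the message on. If $\kappa=1$ and the memory is empty, it
stores $\nu$ and sets $\kappa:=0$. Otherwise it replaces $\nu$ by $\mu\vee\nu$ or by
$\mu\wedge\nu$, respectively, and empties the memory.
\end{itemize}
Finally, a \emph{result} cell offers nothing, starts in state \textsf{no}, and
changes permanently to \textsf{yes} when it reads a message with $\kappa=\nu=1$.
This defines $M$ independently of the formula.

We list the nonblank cells of the source word $w$ from right to left. A literal
$x_i$ or $\neg x_i$ is represented by a reset cell and $i$ counter cells, of which
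only the last is signed, with the sign of the literal. A clause is represented by
its literals and a clause cell. After all clauses come a reset cell, cells for
$\mathsf Q_1,\dots,\mathsf Q_n$, and the result cell. Number these cells
$1,\dots,L$ in this order, and put two blanks at each end of~$w$.

Cell $r$ processes its message number $s=0,1,\dots$ in step $r+s$. Just before it
does so, the $j$th counter cell of a literal stores the $j$th least significant bit
of $s$. Take this bit as the value of $x_j$. Then message $s$ reaches the first
quantifier cell with $\kappa=1$ and with $\nu$ equal to the value of~$\psi$. By
induction on $i$, it leaves the cell for $\mathsf Q_i$ with $\kappa=1$ exactly if
$2^i$ divides $s+1$. In that case $\nu$ is the value of
$\mathsf Q_ix_i\cdots\mathsf Q_1x_1\psi$ under the remaining bits of $s$. Thus the
result cell is in state \textsf{yes} at time $L+2^n$ if and only if the formula is
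true.

After $2^n$ messages, every cell $r<L$ has its initial memory again. So from time
$r$ on its state has period $2^n$, and it is the same at the times $L$ and $L+2^n$.
Let $w'$ be $\Delta^L(w)$ with the result cell set to \textsf{yes}. The interval
$(w,w',L+2^n)$ is computable in polynomial time, and $M$ is compatible with it if
and only if the formula is true.
\end{proof}

\begin{proposition}\label{prop:wone}
The Binary $\ca$ (resp.\ $\oca$) Interval Verification Problem is $\Wone$-hard with
the width as parameter, even for one interval.
\end{proposition}

\begin{proof}
We reduce from the $\Wone$-hard question whether a simple graph with vertices
$0,\dots,V-1$ has a clique of size $n$, where $2\le n\le V$~\cite{df}. We modify the
previous construction. The component $\omega$ now holds a vertex. A counter cell
stores a digit in base $V$ and sets
$(\mu,\kappa):=((\mu+\kappa)\bmod V,\lfloor(\mu+\kappa)/V\rfloor)$. For each pair
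$1\le i<j\le n$ we use a reset cell and $j$ counter cells. Before counting, the
$i$th of them copies its digit to $\omega$, and the $j$th sets $\nu:=0$ unless its
digit is adjacent to $\omega$. A reset cell and the result cell come last.

There are $L=O(n^3)$ cells and $V^{O(1)}$ states. Message $s$ arrives with $\nu=1$
exactly if the $n$ lowest digits of $s$ are pairwise adjacent, and every cell $r<L$
has period $V^n$ from time $r$ on. So, with $w'$ defined as before, the automaton
is compatible with $(w,w',L+V^n)$ if and only if the clique exists.
\end{proof}

\section{Interval Inference in Small Space}\label{sec:infer}

From now on the automaton is unknown. We study the following problem
from~\cite{source}, for both encodings of the distances.

\begin{problem}{$\ca$ (resp.\ $\oca$) Interval Inference Problem.}
The input is a state interval set $\rho$. Decide whether $\rho$ is consistent and,
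if it is, describe a compatible $\ca$ (resp.\ $\oca$).
\end{problem}

Our main result is as follows. Recall that $N=K+\lceil\log R\rceil$.

\begin{theorem}\label{thm:main}
The $\ca$ (resp.\ $\oca$) Interval Inference Problem is solved by a deterministic
algorithm that simultaneously uses time $R^4N^{O(1)}$ and work space $N^{O(1)}$. On
a consistent input, it outputs a compatible patched linear automaton described by
$O(K\log(KR))$ bits.
\end{theorem}

We first give a procedure that works on terms, and bound its number of steps. Then
we show how to store its rules by small seeds. Finally, we replace the terms by
residues.

Let $X^j$ be the seed that has $w_j$ in row $0$ and no other marks. Let $E_\rho$
consist of the at most $K$ rules $\widehat X^j_\emptyset(i_j,c)\to b_{j,c}$, where
$b_{j,c}$ is the $c$th letter of $w'_j$.

\begin{proposition}\label{prop:equations}
If $\approx_{E_\rho}$ relates two different letters, then $\rho$ is inconsistent.
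If $S$ is reduced and ${\approx_S}={\approx_{E_\rho}}$, then $X^j_S(i_j,c)=b_{j,c}$
for all $j,c$, and $\rho$ is consistent.
\end{proposition}

\begin{proof}
Given a compatible automaton, extend $\delta$ arbitrarily to a total operation on
$Q\cup\{\border\}$ and evaluate terms by reading $f$ as $\delta$. Having equal
values is a congruence. It relates the sides of every rule of $E_\rho$, but no two
different letters. This proves the first claim.

For the second, Properties~\ref{prop:diagram}(b) and~\ref{prop:nf}(b) give
$X^j_S(i_j,c)=\nf_S(X^j_\emptyset(i_j,c))=b_{j,c}$. Take as states the finitely many
entries other than $\border$ in rows $0,\dots,i_j$ of the diagrams $X^j_S$. The
transitions of $\delta_S$ used in these rows form a compatible automaton.
\end{proof}

The procedure \texttt{complete} maintains a reduced set $S$ and a list $U$ of
pending rules. One pass through its loop is called a \emph{step}.

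\begin{center}
\begin{minipage}{0.85\linewidth}
\hrule\smallskip
\begin{tabbing}
00\quad\=\quad\=\quad\=\kill
1\>$S:=\emptyset$; $U:=E_\rho$\\
2\>\textbf{while} $U$ is not empty\\
3\>\>remove a rule $\ell\to b$ of least height from $U$, say $\ell=f(x,y,z)$\\
4\>\>$\ell':=f(\nf_S(x),\nf_S(y),\nf_S(z))$\\
5\>\>\textbf{if} $S$ contains a rule $\ell'\to b'$\\
6\>\>\>\textbf{if} $b'\ne b$ \textbf{then} reject \textbf{else} discard $\ell\to b$\\
7\>\>\textbf{else}\\
8\>\>\>move all rules of height greater than $h(\ell')$ from $S$ to $U$\\
9\>\>\>add $\ell'\to b$ to $S$\\
10\>\textbf{return} $S$
\end{tabbing}
\hrule\smallskip
\centering The procedure \texttt{complete}.
\end{minipage}
\end{center}

\begin{example}
Let $\rho=\{(a,a,5),(a,a,8)\}$, and write $F(u)=f(\border,u,\border)$. The rule
$F^5(a)\to a$ enters $S$ first. It turns $F^8(a)\to a$ into $F^3(a)\to a$ and is
then moved back to $U$. The next steps produce $F^2(a)\to a$ and $F(a)\to a$, and
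the last one discards $F^2(a)\to a$. So on two such intervals the procedure
performs Euclid's algorithm.
\end{example}

The procedure has the following invariants.
\begin{enumerate}
\item[(I1)] The set $S$ is reduced, and no rule of $S$ is higher than a rule of $U$.
\item[(I2)] We have ${\approx_{S\cup U}}={\approx_{E_\rho}}$.
\item[(I3)] For each $H$, the congruence generated by the rules of $S\cup U$ of
height at most $H$ never shrinks from one step to the next.
\end{enumerate}
For (I1), note that in line~9 the term $\ell'$ contains no left side of $S$. It is
not a proper subterm of one either, since all higher rules have just left $S$. The
claim on heights follows from $h(\ell')\le h(\ell)$. For (I2) and (I3), note that
$\ell$ and $\ell'$ are congruent by rules of height less than $h(\ell)$, and these
stay in $S\cup U$. A rejection exhibits different letters $b\approx_{E_\rho}b'$. So,
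by Proposition~\ref{prop:equations}, the procedure decides consistency correctly if
it halts.

For width greater than one, replacing a high subterm by a letter may lower a left
side only slightly, since other long paths can survive. The next proof shows that
this cannot happen often.

\begin{lemma}\label{lem:steps}
The procedure \texttt{complete} halts after at most $J=O(K^3W\log R)$ steps.
\end{lemma}

\begin{proof}
We regard $\ell'\to b$ as a new version of the same rule $\ell\to b$. So there are
at most $K$ rules, and their heights never increase. The \emph{level} of a rule is
$\lfloor\log h(\ell)\rfloor$. Call a step \emph{major} if it rejects, discards its
rule, or lowers the level of its rule. There are at most
$K(\lfloor\log R\rfloor+1)$ major steps. It suffices to show that any sequence of
consecutive non-major steps has length $O(K^2W)$.

Fix such a sequence and a rule treated in it. Let $\lambda$ be its level and
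$D=2^\lambda$. When the rule is first treated, all rules of level less than
$\lambda$ are in $S$, by line~3. After this step all rules in $U$ have level at
least $\lambda$, by (I1). Non-major steps preserve this condition. So the rules of
level less than $\lambda$ remain the same until the sequence ends.

Let $\ell_1,\ell_2,\dots$ be the left sides of the fixed rule after its successive
treatments in the sequence. Their heights lie in $[D,2D)$. The subterms of $\ell_1$
at depth $D$ are normal forms, so they contain no left side of level less than
$\lambda$. Their height is less than $D$, so they cannot contain any other left
side. Thus they are their own normal forms for the rest of the sequence. By
Property~\ref{prop:nf}(a), every subterm of $\ell_i$ at depth $D$ is therefore a
subterm of $\ell_1$ at depth~$D$. Since $h(\ell_i)\ge D$, we obtain
\[
h(\ell_i)\in\{\,D+h(u)\mid u\text{ is a subterm of $\ell_1$ at depth }D\,\}.
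\]
This set has at most $W+1$ elements. Indeed, the left sides of $E_\rho$ have at most
$W$ distinct compound subterms at each depth, and by Property~\ref{prop:nf}(a)
line~4 preserves this bound. Counting its first treatment, the rule is lowered at
most $W+1$ times in the sequence.

Hence at most $K(W+1)$ steps of the sequence lower a height. By (I1), any other step
of the sequence moves nothing in line~8 and so shortens $U$. At most $K$ such steps
can occur in a row, and the bound follows.
\end{proof}

A left side may have a number of distinct subterms proportional to $R$. We will not
store it, but regenerate it from a seed by means of the current set~$S$.

\begin{lemma}\label{lem:seeds}
During \texttt{complete}, each rule $\ell\to b$ can be given a record $(X,T,c)$,
where $X$ is a seed with $|X|=O(JKW^2)$ and $T=h(\ell)$, such that
$\ell'=\widehat X_S(T,c)$ whenever the rule is treated. The initial records are
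$(X^j,i_j,c)$. In line~9, the new record is $(Y,T',c)$, where $T'=h(\ell')$,
$t_0=T-T'$, and $Y$ is defined as follows.
\begin{enumerate}
\item[(a)] Row $0$ of $Y$ is row $t_0$ of $X_S$, with all compound entries replaced
by the letter~$1$.
\item[(b)] For $0<t<T'$, the cell $(t,e)$ is marked with $X_S(t_0+t,e)$ if
$(t_0+t,e)$ is marked in $X$, or if a rule of height greater than $t$ fires there.
There are no other marks.
\end{enumerate}
Moreover, if a rule with left side $u$ and $h(u)>t>0$ fires in row $t_0+t$, then
\begin{equation}\label{eq:rows}
t=h(u)-h(X_S(t_0,e'))\quad\text{for some non-boundary column }e'.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:rows}, follow a longest path of $u$ for $t$ steps. The subterm reached
has height $h(u)-t>0$, and by Property~\ref{prop:diagram}(a) it is an entry of row
$t_0$. So the firings recorded in (b) lie in at most $KW$ rows, and
$|Y|\le|X|+W+KW^2$. With Lemma~\ref{lem:steps}, this gives the bound on the seeds.

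We maintain the following condition for every rule and its record.
\begin{quote}
$(*)$\quad There is a reduced set $S'$ with $\ell=\widehat X_{S'}(T,c)$ whose rules
all follow from the rules of $S\cup U$ of height less than~$T$.
\end{quote}
The set $S'$ is not stored. Initially $S'=\emptyset$ works, and by (I3) the condition
persists as long as the rule is unchanged. When the rule is treated, all rules of
height less than $T$ are in $S$. So Property~\ref{prop:diagram}(b) yields
$\ell'=\widehat X_S(T,c)$.

It remains to establish $(*)$ for the new record. Let $S''$ consist of the rules of
$S$ of height less than $T'$; these stay in $S$. We claim that, for $0\le t<T'$,
\begin{equation}\label{eq:cut}
Y_{S''}(t,e)=X_S(t_0+t,e)\quad\text{whenever}\quad h(X_S(t_0+t,e))\le t .
\end{equation}
This is clear for boundary cells and for cells marked in $Y$, including row $0$. For
any other cell that satisfies the height condition, $(t_0+t,e)$ is unmarked in $X$.
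Let $v=\widehat X_S(t_0+t,e)$. If no rule fires at this cell, then $v$ is its entry.
If a rule fires, then $v$ is its left side, and (b) did not apply. In both cases
$h(v)\le t$. The arguments of $v$ therefore have height at most $t-1$, and induction
gives $\widehat Y_{S''}(t,e)=v$. Since $h(v)<T'$, the sets $S$ and $S''$ act alike on
$v$. This proves~\eqref{eq:cut}.

The arguments of $\ell'$ lie in row $t_0+T'-1$ of $X_S$ and have height at most
$T'-1$. So \eqref{eq:cut} gives $\ell'=\widehat Y_{S''}(T',c)$, as required.
\end{proof}

In particular, all left sides are diagram terms. We now assign numbers to such
terms. Let $A=(k+2)3^R$ and $B=2W+1$. Define $\varphi(a)=a$ for letters,
$\varphi(\border)=k+1$, and
\begin{equation}\label{eq:phi}
\varphi(f(x,y,z))=A^{B-1}\varphi(x)+A^{B}\varphi(y)+A^{B+1}\varphi(z).
\end{equation}
This map is not injective on arbitrary terms, because it ignores the order of the
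directions in a position. In a diagram term, that order carries no information.

\begin{lemma}\label{lem:hash}
Let $q\ge K$. For any set of at most $q$ pairs $(u,v)$ of distinct diagram terms,
there is a modulus $p>k$ with $p=O(qWR(R+\log K))$ such that
$\varphi(u)\not\equiv\varphi(v)\pmod p$ for all these pairs.
\end{lemma}

\begin{proof}
Let $u$ be a diagram term, and let $\mu_u(d,o)\le3^R$ be the number of its positions
of depth $d$ and offset $o$. By Property~\ref{prop:diagram}(a), they all carry the
same symbol. Let $\chi_u(d,o)=\varphi(a)$ if this symbol is a constant $a$, and let
$\chi_u(d,o)=0$ if it is $f$ or if there is no such position. Then
\[
\varphi(u)=\sum_{0\le d\le R,\ |o|\le \min\{d,W\}}\mu_u(d,o)\,\chi_u(d,o)\,A^{dB+o}.
\]
The exponents are distinct and nonnegative, and the coefficients are less than $A$.
So this is the expansion of $\varphi(u)$ in base $A$, and $\varphi(u)$ has
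$O(WR(R+\log K))$ bits.

If $u\ne v$, choose a common position of least depth at which they carry different
symbols. Let $d$ be its depth and $o$ its offset. The two terms have the same
positions up to depth $d$. Thus $\mu_u(d,o)=\mu_v(d,o)\ge1$, whereas
$\chi_u(d,o)\ne\chi_v(d,o)$. Hence $\varphi(u)\ne\varphi(v)$.

Let $\Pi$ be the product of $k!$ and of all numbers $|\varphi(u)-\varphi(v)|$ for the
given pairs. Then $\Pi\ge1$ and $\log\Pi=O(qWR(R+\log K))$. For $y\ge9$ we have
$\operatorname{lcm}(1,\dots,y)\ge2^y$~\cite{nair}. So some
$p\le\max\{9,\lfloor\log\Pi\rfloor+1\}$ does not divide $\Pi$. It divides neither
$k!$ nor any of the differences.
\end{proof}

We say that such a modulus \emph{separates} the given pairs.

\begin{theorem}\label{thm:linear}
Every consistent state interval set is compatible with a patched linear automaton
of the same type that has at most $K$ patches and modulus
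$p=O(K^2WR^2(R+\log K))$. Its description has $O(K\log(KR))$ bits.
\end{theorem}

\begin{proof}
Let $S$ be returned by \texttt{complete}. Consider all pairs $(\ell,v)$ with
$\ell\ne v$, where $\ell$ is a left side of $S$, and $v$ is a left side of $S$ or a
term $\widehat X^j_S(t,c)$ with $t\le i_j$. There are at most $2K^2R$ pairs. Choose
$p$ by Lemma~\ref{lem:hash} to separate them. Let $\alpha,\beta,\gamma$ be the
residues of the coefficients in~\eqref{eq:phi}, and put $g(\varphi(\ell)\bmod p)=b$
for each rule $\ell\to b$ of $S$. The map $g$ is well defined by the choice of~$p$.

We claim that, on input $w_j$, cell $c$ is in state $\varphi(X^j_S(t,c))\bmod p$ at
each time $t\le i_j$. This holds for $t=0$, since $p>k$. If it holds for $t-1$, then
the linear form evaluates to $\varphi(v)\bmod p$, where $v=\widehat X^j_S(t,c)$. The
patch of a rule $\ell\to b$ applies to this residue exactly if $v=\ell$. So the claim
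holds for~$t$. Compatibility now follows from Proposition~\ref{prop:equations}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:seeds}, a step of \texttt{complete} can be carried out by
generating the diagram $X_S$ twice up to row $T-1$, keeping only two rows at a time.
The first pass yields $\ell'$ and $T'$, and the second yields $Y$. The only
operations on terms are to apply $f$, to read off heights and letters, and to test a
diagram term for equality with a left side of $S$. The whole run makes $O(JKWR)$
such tests.

For a modulus $p>k$, the \emph{run modulo $p$} performs the same operations on pairs
$(h(u),\varphi(u)\bmod p)$ in place of terms $u$. It applies $f$ by
using~\eqref{eq:phi}, and it treats two terms as equal if their pairs are equal. With
each rule it stores its record and its right side, and for a rule of $S$ also the
pair computed when the rule was inserted. The run is abandoned if it rejects, or if
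it exceeds the bound of Lemma~\ref{lem:steps} on the steps or that of
Lemma~\ref{lem:seeds} on the seeds. If it returns a set whose residues are distinct,
we form a patched linear automaton as in the proof of Theorem~\ref{thm:linear}, and
we test it by simulating it on all intervals.

The algorithm does this for $p=k+1,\dots,p_{\max}$, with $p_{\max}$ as specified
below. It outputs the first automaton that passes the test, and it rejects if none
does. Any output is correct, because it has been tested.

Conversely, let $\rho$ be consistent. Collect the pairs of distinct terms compared
in the exact run, together with the pairs from the proof of
Theorem~\ref{thm:linear}. Their number is $O(JKWR)$. We let $p_{\max}=R^3N^{O(1)}$ be
the bound that Lemma~\ref{lem:hash} gives for this many pairs. Some $p\le p_{\max}$
separates them all. By induction over its operations, the run modulo this $p$ obtains
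the same answer in every test as the exact run. Hence it produces a compatible
automaton.

Every number stored has $O(\log(KR))$ bits, and the coefficients are computed modulo
$p$ by repeated squaring. We keep at most $K$ records of size $N^{O(1)}$ and a
constant number of rows. So the space is $N^{O(1)}$. One run and its test take time
$RN^{O(1)}$, and there are at most $p_{\max}$ runs.
\end{proof}

\subsection{The Complexity for Binary Distances}

We can now classify the decision version of the problem.

\begin{theorem}\label{thm:pspace}
For $\ca$ (resp.\ $\oca$), consistency of state interval sets with binary distances
is $\PSPACE$-complete. It is decidable in space $O(K\log(KR))$, and it is
$\PSPACE$-hard for two intervals over a fixed alphabet, one of which is fixed. With
the width as parameter, and no bound on the alphabet or the number of intervals, it
is $\Wone$-hard.
\end{theorem}

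\begin{proof}
Membership in $\PSPACE$ follows from Theorem~\ref{thm:main}. For the sharper space
bound, enumerate all descriptions within the bounds of Theorem~\ref{thm:linear} and
test each by simulation.

For hardness, let $M$ and $(w,w',L+2^n)$ be as in the proof of
Theorem~\ref{thm:verify}. Let $z$ be a fixed word that begins and ends with
$\blank\blank$ and contains every word of length three over the states of $M$. Add
the interval $(z,\Delta(z),1)$, with which $M$ is compatible. Any automaton compatible
with it agrees with $M$ on all neighborhoods consisting of states of $M$, and on the
boundary neighborhoods consisting of $\border$ and blanks. The computation of $M$ on
$w$ uses no others. Thus the two intervals are consistent if and only if $M$ is
compatible with $(w,w',L+2^n)$.

For $\Wone$-hardness, apply the same argument to Proposition~\ref{prop:wone}, but add
an interval $(z,\Delta(z),1)$ for each word $z=\blank\blank q_1q_2q_3\blank\blank$
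with states $q_1,q_2,q_3$. These are polynomially many intervals of width seven.
\end{proof}

Two intervals are needed for $\PSPACE$-hardness, unless $\Ptime=\PSPACE$. For a single
interval $(w,w',i)$, all rules of $E_\rho$ have the same height. So $E_\rho$ is reduced
unless equal left sides have different right sides, and
Proposition~\ref{prop:equations} settles both cases. The left sides of two columns are
equal exactly if their neighborhoods of radius $\min\{i,W\}$ agree in $w$ padded with
boundary symbols (one-sided neighborhoods for $\oca$). This can be tested in polynomial
time.

\subsection{Intervals of Bounded Width}

The number of steps of \texttt{complete} is already polynomial in $N$. For bounded
width, each step can also be performed without passing through all rows.

\begin{theorem}\label{thm:width}
For $\ca$ (resp.\ $\oca$), consistency is decidable deterministically in time
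$K^{O(W)}(\log R)^{O(1)}$. In particular, for every fixed bound on the width, it is in
$\Ptime$ even for binary distances.
\end{theorem}

We use known facts on compressed words; see the survey~\cite{lohrey}. A
\emph{straight-line program} is an acyclic context-free grammar with one production
per variable. A \emph{composition system} may in addition use factors of earlier
variables, specified by binary indices. It can be converted to a straight-line program
in polynomial time~\cite{hagenah}. For words given by straight-line programs, one can
in polynomial time compute lengths, single letters and reversals, compute a program for
the image under a given deterministic finite transducer~\cite{bertoni}, and test
equality~\cite{plandowski}.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
We carry out \texttt{complete} exactly, using the records of Lemma~\ref{lem:seeds}.

\smallskip\noindent\emph{Representing terms.}
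A seed of width $n$ can be written row by row as a word over $(\Sigma\cup\{*\})^n$,
with $*$ for unmarked cells. For a step with record $(X,T,c)$, the \emph{trace} is the
word $Z$ obtained from rows $0,\dots,T-1$ of $X_S$ by replacing every compound entry
by $*$. Read as a seed, it satisfies $\widehat Z_\emptyset(t,e)=\widehat X_S(t,e)$ for
$1\le t\le T$. We store traces as composition systems. Each rule of $S$ keeps the trace
of the step that inserted it.

The \emph{profile} of a diagram term $v$ is the word of length $h(v)$ whose $d$th
letter lists the offsets occurring at depth $d$, together with their symbols. By
Property~\ref{prop:diagram}(a), diagram terms are equal if and only if their profiles
are. The profile of $\widehat Z_\emptyset(t,e)$ is produced by a deterministic
transducer that reads the rows $t-1,\dots,0$ of $Z$. Its state is the set of columns in
which the term has the symbol $f$ at the previous depth, initially $\{e\}$. It has size
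$K^{O(W)}$.

Thus, in time polynomial in $K^W$ and the sizes of the composition systems, we can
compare terms and compute their heights. In the same way we can find the last letter of
a column up to a given row, and the depth $\sigma(v)$ of the leaf of $v$ reached by
using only direction~$0$.

\smallskip\noindent\emph{Computing a trace.}
Each row containing a mark of $X$, other than row $0$, is computed from the earlier
rows by at most $KW$ comparisons. Suppose that the trace is known up to such a row $a$,
or $a=0$, and that rows $a+1,\dots,a'$ contain no marks. We first fill these rows with
$*$ and then correct them in groups of columns. For $\ca$, there is the single group
$G=\{1,\dots,n\}$. For $\oca$, the groups are $\{n\},\{n-1\},\dots,\{1\}$, in this
order. In both cases the columns $\overline G=\{\min G,\dots,n\}$ evolve independently
of all others, and those in $\overline G\setminus G$ are already correct when $G$ is
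treated.

Call a row in $\{a+1,\dots,a'\}$ an \emph{event} if a rule fires in it in a column
of~$G$. Suppose that all events up to row $t$ have been entered, starting with $t=a$.
For $e\in G$, let $t_e\le t$ be the last row with a letter in column $e$. If
$\ell\to b$ fires in column $e$ at the next event, then that event is row
$t_e+\sigma(\ell)$. So there are at most $KW$ candidate rows in $\{t+1,\dots,a'\}$. We
test them in increasing order, comparing their terms in the columns of $G$ with all
left sides. Up to and including the next event, these tests use only correct entries.
Hence we find that event and enter its letters, or learn that there is none.

After each event $t'$, we compare the tuple $(X_S(t',e))_{e\in\overline G}$ with the
tuples of all earlier events. If it equals that of an event $t<t'$, then the columns
$\overline G$ have period $t'-t$ from row $t$ to row $a'$. The remaining columns still
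contain only $*$ in these rows. So we finish the group by repeating rows
$t+1,\dots,t'$ up to row $a'$. This takes $O(\log R)$ productions, while entering one
event takes $O(1)$ productions.

\smallskip\noindent\emph{Bounding the number of events.}
Let $\mathcal V$ consist of the letters and of the compound subterms at depths
$1,\dots,W$ of the left sides of $S$. Then $|\mathcal V|\le2K+KW^2$. Let $t\ge a+W$ be an
event with a firing at $(t,e)$, where $e\in G$. We claim that
$X_S(t-W,e')\in\mathcal V$ for every $e'\in\overline G$.

There is a path of $W$ steps from $(t,e)$ to $(t-W,e')$ that stays within the columns
$1,\dots,n$ and goes back one row per step in an available direction. For $\oca$, this
uses $e'\ge e$. If $X_S(t-W,e')$ is compound, consider the last cell on the path that
holds a letter. It exists, because $(t,e)$ holds a letter. Its row exceeds $a$, so it is
unmarked and a rule fires there. All later cells on the path are compound. Hence the rest
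of the path is a position in the left side of that rule, which proves the claim.

On the columns $\overline G$, row $t-W$ determines row $t$. So a tuple repeats after at
most $W+|\mathcal V|^W+1=K^{O(W)}$ events. There are at most $|X|=N^{O(1)}$ stretches of
unmarked rows, each with at most $W$ groups. Therefore the trace has size
$K^{O(W)}(\log R)^{O(1)}$. This bound does not depend on the sizes of earlier traces, so
it holds throughout the run, and the trace is computed within a time bound of the same
form.

\smallskip\noindent\emph{Finishing the step.}
The trace provides $\ell'=\widehat Z_\emptyset(T,c)$, its height, and the test in line~5.
To construct the seed $Y$, we read row $t_0$, copy the marks of $X$ in the relevant rows,
and test the cells of the at most $KW$ rows given by~\eqref{eq:rows}.
Lemma~\ref{lem:steps} now yields the stated running time.
\end{proof}

\subsection{Partially Known Transition Functions}

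In the Partial Interval Inference Problem of~\cite{source}, the inferred automaton must
also extend a given partial transition function. We include the states of that function
in $\Sigma$, add three to $K$ for each given transition, and take $K$ and $W$ to be at
least three.

\begin{theorem}
With these parameters, Theorems~\ref{thm:main}, \ref{thm:linear}, \ref{thm:pspace},
and~\ref{thm:width} also hold for the Partial $\ca$ (resp.\ $\oca$) Interval Inference
Problem.
\end{theorem}

\begin{proof}
For each given transition $\delta(x,y,z)=b$, add the rule $f(x,y,z)\to b$ to $E_\rho$. Its
record consists of the seed whose only row is $xyz$ without boundary symbols, the height
$1$, and the column of $y$. Every admissible automaton satisfies the new rules, so
rejections remain correct. A returned set $S$ satisfies $\nf_S(f(x,y,z))=b$, and therefore
contains each new rule. Hence $\delta_S$ and the patched linear automaton built from $S$
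extend the given function. The tests by simulation now check the given transitions as
well. The rest of the proofs of the upper bounds is unchanged, and the lower bounds already
hold for the empty function.
\end{proof}

\section{Concluding Remarks}

For unary distances, interval verification and interval inference are both
$\Ptime$-complete~\cite{source}. Theorems~\ref{thm:verify} and~\ref{thm:pspace} show that
the two decision problems still have the same complexity for binary distances, although
every compatible automaton may then have exponentially many states. As a parameter for
binary distances, the width behaves differently from the largest distance. Each fixed width
gives polynomial time, but the degree of the polynomial cannot be independent of the width
unless $\mathsf{FPT}=\Wone$.

We have not optimized the polynomials in Theorem~\ref{thm:main}. If space is of no concern,
ordinary congruence closure has a better time bound. The factor $R^4$ consists of a factor
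$R$ for one run and a factor $R^3$ for the search for a modulus. We leave open whether a
deterministic algorithm can achieve time $RN^{O(1)}$ and space $N^{O(1)}$ simultaneously for
both $\ca$ and $\oca$.

\end{document}
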